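# The Worst-Case Price of Quarter-Turn Equivariance in Blind-Spot and Ordinary Image Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation equivariance is a useful prior for self-supervised denoising, but image distributions are not exactly symmetric. For this reason the AdaReNet of Liu et al. fuses an equivariant network with an unconstrained one. We determine how much giving up equivariance can gain. We compare the best denoiser of receptive radius $r$ with the best denoiser of radius $r+s$ that commutes with quarter turns. The comparison is in mean squared error, for the worst image distribution, with no limit on network size.

Let the noise be Gaussian of level $\sigma\le1$, let $r$ exceed an absolute constant, and let $0\le s\le r$. For blind-spot denoisers and pixel values in $[0,1]$, the gap has order
$$\min\Big\{1,\ \frac{\sigma^{-1/2}e^{1/(16\sigma^2)}}{s+1}\Big\}.$$
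Without the blind spot it is $O(\sigma^2/(s+1))$. For $s\ge r$, with no blind spot and no fixed bound on pixel values, the gap has order $\sigma^2rs^{-2}\log^{3/2}(2+s/r)$, provided $r$ is large in terms of $s/r$. The upper bounds are achieved by an exactly equivariant mask fusion whose mask depends only on the law of the noisy images.

## 1. Introduction

Clean reference images are often unavailable, so many denoisers are trained on noisy data alone. Noise2Noise [2] uses two noisy views of a scene. Blind-spot methods [3, 4] use one view and predict each pixel from its neighbors. With such weak supervision, the priors built into the architecture matter a great deal.

Liu, Fu, Xie and Meng [1] build rotation equivariance into these methods and bound the equivariance error of the resulting U-Nets. They also argue that the constraint can harm reconstruction, partly because natural images do not follow the symmetry everywhere. Their remedy, AdaReNet, combines an equivariant branch and a vanilla branch through a learned mask.

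This leaves two questions. The first is how much can be gained by giving up the symmetry. An unconstrained denoiser knows which way is up, whereas an equivariant one must infer it from the image. A wider receptive field should help with this inference, but the required width is unknown. The second question is whether the answer depends on the form of self-supervision.

We answer both in the worst case, for the quarter turns, which are the rotations that act exactly on the pixel grid. Our contributions are as follows.

- **Blind-spot denoisers.** For pixel values in $[0,1]$, we bound the price of equivariance in terms of an overlap coefficient of the noise. For Gaussian noise with $\sigma\le1$, large $r$ and $s\le r$, we prove a matching lower bound. The margin $s$ that makes the price small for all $r$ is exponential in $1/\sigma^2$.
- **Ordinary denoisers.** Under Gaussian noise the price is always $O(\sigma^2/(s+1))$. When pixel values have no fixed bound and $r$ is large in terms of $s/r$, we find its exact order. The decay changes at $s\approx r$ and then carries a factor $\log^{3/2}(2+s/r)$.
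- **Equivariant fusion.** All upper bounds are achieved by fusing four rotated copies of the vanilla network. The fusion is exactly equivariant and preserves a blind spot.

## 2. Related Work and Prior Knowledge

### 2.1. Image Denoising

**Local and blind-spot denoisers.** We model a convolutional network as an arbitrary local, translation equivariant map, as in Nguyen et al. [6]. Our blind spot is the strict one of Batson and Royer [4]. Networks trained by masking need not satisfy it at test time [5].

**Combining denoisers.** Weighting estimators by posterior probabilities is classical; see George [7]. Oracle inequalities without sample splitting are known for affine estimators [8] and under Lipschitz conditions [9]. Our denoisers have no such regularity. Our use of the chain rule follows the progressive mixture argument of Yang and Barron [10]. Chen and Wu [11] use polynomial approximation to bound denoising regret by Hellinger distance, for scalar priors under support or tail conditions. Lemma 5 below is related, but it approximates in the noise parameter.

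### 2.2. Rotation Equivariance

Group convolutions were introduced by Cohen and Welling [12]. The bounds in [1, 13] measure how far a discretized network is from being equivariant. We measure the accuracy lost by being equivariant.

Symmetrization does no harm when the data distribution is invariant [14]. The closest earlier works study what happens otherwise. Wang et al. [15] and Petrache and Trivedi [16] bound the error caused by a mismatched symmetry. Lawrence et al. [17] measure the asymmetry of datasets and analyze its effect on ridge regression. Tan et al. [18] bound the empirical risk of equivariant restoration networks in terms of a data symmetry error. Those bounds depend on the mismatch. Ours hold however asymmetric the data are, and they depend on the receptive field instead. We know of no earlier bounds of this kind.

### 2.3. Prior Knowledge and Tools

A map $g$ is equivariant to a transformation $\rho$ if $g\rho=\rho g$. We use two classical theorems of analysis.

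- **Markov's inequality.** A polynomial $p$ of degree $d$ satisfies $|p'(0)|\le2d^2\max_{[0,1]}|p|$.
- **Paley–Wiener theorem.** An entire function of exponential type $\tau$ that is square integrable on $\mathbb R$ has Fourier transform supported in $[-\tau,\tau]$.

The Gaussian identity in Lemma 4 is a form of the I-MMSE relation [21], and its blind-spot counterpart is a Margulis–Russo type argument. The lower bounds borrow secret sharing, random binning [22], the leftover hash lemma [23], random constellations at the decoding threshold [24, 25], and a variant of the Kaiser window. We prove the forms that we need.

## 3. Proposed Method

### 3.1. The Price of Rotation Equivariance

#### 3.1.1. Notations and Concepts

A clean image $X$ is a random function on the torus $\mathbb Z_n^2$, whose law $P$ has bounded support. Given $X$, the pixels of the noisy image $Y$ are independent, and $Y_i$ has law $\mu_{X_i}$. Gaussian noise means $Y=X+\sigma N$ with $N$ standard normal.

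A *denoiser of radius $r$* is a map $f(y)_i=\varphi(y_{i+[-r,r]^2})$ with $\varphi$ measurable. It is *blind-spot* if $\varphi$ ignores the central pixel. It is *equivariant* if it commutes with the quarter turn $\rho$. Its risk is $R(P,f)=n^{-2}\,\mathbb E\|f(Y)-X\|^2$.

For integers $r\ge1$ and $s\ge0$, the *price of equivariance with margin $s$* is
$$\Pi(r,s)=\sup_{n>2(r+s)}\ \sup_P\Big[\inf_{\substack{g\text{ equivariant}\\ \text{of radius }r+s}}R(P,g)-\inf_{f\text{ of radius }r}R(P,f)\Big].$$
We define $\Pi^{\rm bs}(r,s)$ in the same way, with $f$ and $g$ blind-spot and all clean pixel values in $[0,1]$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We put
$$k=\min\{r,s+1\},\qquad \beta=\frac{r^2}{(r+s)^2},\qquad \ell=\log\Big(2+\frac sr\Big).$$
All proofs are in the supplementary material.

#### 3.1.2. Analysis of Blind-Spot Denoisers

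We say that the noise has *overlap* $\varepsilon>0$ if there is a probability law $\nu$ such that, for every $x\in[0,1]$, the law $\mu_x$ has mean $x$, has variance at most $1$, and satisfies $\mu_x\ge\varepsilon\nu$. Poisson noise with peak count $\gamma\ge1$ has overlap $e^{-\gamma}$. Gaussian noise with $0<\sigma\le1$ has overlap
$$\varepsilon=2\Phi\Big(-\frac1{2\sigma}\Big)\asymp\sigma e^{-1/(8\sigma^2)},\tag{1}$$
where $\Phi$ is the normal distribution function.

**Theorem 1.** *(a) For every noise with overlap $\varepsilon$, and all $r\ge1$ and $s\ge0$,*
$$\Pi^{\rm bs}(r,s)\le C\beta\min\Big\{1,\frac{\ell^{3/2}}{k\sqrt\varepsilon}\Big\}.$$
*(b) Let the noise be Gaussian with $0<\sigma\le1$, and let $\varepsilon$ be as in (1). There is an absolute constant $r_0$ such that, for $r\ge r_0$ and $s\le e^{r/1000}$,*
$$\Pi^{\rm bs}(r,s)\ge c\beta\min\Big\{1,\frac1{k\sqrt\varepsilon}\Big\}.$$

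Within the range of (b), the bounds agree up to constants when $s\le r$, and also when $r\le\varepsilon^{-1/2}$. Elsewhere in that range they differ by at most a factor $C\ell^{3/2}$.

#### 3.1.3. Analysis of Ordinary Denoisers

**Theorem 2.** *Let the noise be Gaussian of level $\sigma>0$.*

*(a) For all $r\ge1$ and $s\ge0$,*
$$\Pi(r,s)\le C\sigma^2\beta\Big(\frac{\ell^{3/2}}k+\frac{\ell^2}{k^2}\Big).$$
*(b) For every $K\ge1$ there is $r_0(K)$ such that, for $r\ge r_0(K)$ and $s\le Kr$,*
$$\Pi(r,s)\asymp\frac{\sigma^2\,r\,\log^{3/2}(2+s/r)}{(s+1)(s+r)}.$$
*The implied constants do not depend on $K$.*

*(c) If $\sigma\le1$, there are $c_\sigma>0$ and $r_\sigma$ such that $\Pi(r,s)\ge c_\sigma\beta/k$ for $r\ge r_\sigma$ and $s\le e^{r/1000}$. This holds even if the supremum is restricted to images with values in $\{0,1\}$.*

Part (b) uses images of large dynamic range. Part (c) shows that the powers of $r$ and $s$ already appear for binary images at a fixed noise level.

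**Corollary 1.** *Let the noise be Gaussian with $0<\sigma\le1$, and let $\delta>0$ be below an absolute constant. The least $s$ such that $\Pi^{\rm bs}(r,s)\le\delta$ for all $r$ satisfies*
$$s+1\asymp\delta^{-1}\sigma^{-1/2}e^{1/(16\sigma^2)}.$$
*In contrast, $\Pi(r,s)\le\delta$ for all $r$ as soon as $s+1\ge C\sigma^2/\delta$.*

At the noise levels $50/255$ and $25/255$ used in [1], the scale $\varepsilon^{-1/2}$ is about $10$ and $1700$ pixels, respectively.

### 3.2. Proposed Equivariant Fusion

The upper bounds come from the following modification of mask fusion. Let $f$ be any denoiser of radius $r$.

**Rotated Modules.** The branches are the copies $f_z=\rho^zf\rho^{-z}$ for $z\in\mathbb Z_4$.

**Mask Module.** Translate a training image uniformly at random, and then rotate it by $\rho^Z$ with $Z$ uniform on $\mathbb Z_4$. Let $Y$ be the resulting noisy image. Fix a block $B$ and a window $W$ such that
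$$B+[-r,r]^2\subseteq W\subseteq i+[-r-s,r+s]^2\quad\text{for all }i\in B.\tag{2}$$
Section A specifies them. The mask is
$$M_z(y)_j=\frac1{|B|}\sum_{i\in B}\mathbb P\big(Z=z\mid Y_{j+W-i}=y_{j+W-i}\big).$$
In the blind-spot case, pixel $j$ is removed from each conditioning window.

**Fusion Module.** The output is
$$g=\frac14\sum_{j\in\mathbb Z_4}\rho^j\tilde g\rho^{-j},\qquad\text{where }\ \tilde g=\sum_zM_z\odot f_z.\tag{3}$$
This map is equivariant and has radius $r+s$. In the blind-spot case it is blind-spot.

**Remark.** The probabilities in the mask are the population solutions of the rotation prediction task of [20], so they require no clean images. Input-dependent averaging over a group is also used in [19]. The new content is the risk guarantee and its optimality.

Theorems 1(a) and 2(a) apply to any vanilla branch, mask and correction module that together form a denoiser of radius $r$. They bound its advantage over the best equivariant denoiser of radius $r+s$. Strided U-Nets are covered when $P$ is stationary, since averaging over shifts then does not increase the risk.

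## 4. Hard Image Distributions

We test the upper bounds by constructing worst cases.

### 4.1. From Cells to Images

For a clean vector $X$, its noisy version $Y$ and a label $Z$, put
$$\Delta_i=\operatorname{mmse}(X_i\mid Y)-\operatorname{mmse}(X_i\mid Y,Z),$$
where mmse is the minimum mean squared error. Define $\Delta_i^{\rm bs}$ by replacing $Y$ with $Y_{-i}$, the vector without pixel $i$.

A *cell model* is a pair of laws $Q_\pm$ on $\mathbb R^b$. Here $Z$ is a uniform sign, $X\sim Q_Z$, and the noise is Gaussian. Write $\Delta=\sum_i\Delta_i$ and $\Delta^{\rm bs}=\sum_i\Delta^{\rm bs}_i$. The *affinity* is $\alpha=\int\sqrt{p_+p_-}$, where $p_\pm$ are the two densities of $Y$.

**Lemma 1.** *Let $2\le a\le r/16$ be an integer, $D=2+\lceil s/(8a)\rceil$, and $m=4(2D+1)^2$. Take a cell model on $[0,\Lambda]^{a^2}$ and $q\in(0,1]$ with $qm(1-\alpha^2)\le1/2$. Then*
$$\Pi(r,s)\ge\frac{q\Delta}{64a^2}-20a\Lambda^2e^{-a\Lambda^2/(8\sigma^2)}.$$
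*If $\Lambda=1$, the same holds with $\Pi^{\rm bs}$ and $\Delta^{\rm bs}$. The images used take only the values $0$, $\Lambda$ and those of the cell model.*

The label of each cell is the orientation of the image, encrypted by a key. The four shares of the key are stored at distance comparable to $r$, in the four axis directions. A denoiser of radius $r$ can read its own key. A denoiser of radius $r+s$ can read the keys of at most $m\asymp(1+s/a)^2$ cells, however large $r$ is.

### 4.2. Two Families of Cells

**Lemma 2 (parity cells).** *Let $0<\sigma\le1$ and $b\ge2$. There is a cell model on $\{0,1\}^b$ with $\Delta^{\rm bs}\ge cb/(1+\sqrt{b\varepsilon})$, where $\varepsilon$ is as in (1). There is also one with $\Delta\ge c_\sigma\sqrt b$.*

**Lemma 3 (threshold cells).** *Let $\sigma=1$. For every sufficiently large $m$ and every $b\ge b_0(m)$, there is a cell model of bounded support with*
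$$1-\alpha^2\le\frac1{2m},\qquad\Delta\ge\frac{c\sqrt b\,\log^{3/2}m}{m}.$$

A threshold cell carries little information about its label. It concentrates that information just below a decoding threshold, where it is most useful for denoising.

## 5. Conclusion

We have bounded what a local denoiser can gain by giving up quarter-turn equivariance, with matching examples in the stated ranges. A wider equivariant fusion recovers this gain up to the stated error. With a blind spot, the margin required in the worst case is exponential in $1/\sigma^2$.

These results compare function classes on constructed distributions. They do not address parameter counts or training, which may account for the empirical gains in [1]. The exact logarithmic factor in Theorem 1 for $s\gg r$ remains open, as does the one in Theorem 2 for fixed $r$ and $s\to\infty$.

## Supplementary Material

### A. Proof of the Upper Bounds

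Let $Z$ take at most four values, and let $X$ be a bounded vector indexed by a finite set $W$. Put $w_z=\mathbb P(Z=z\mid Y)$ and $L=-\log w_Z$. Then $L\ge0$ and $\mathbb Ee^L\le4$, so $\mathbb EL^2\le C$.

Fix $B\subseteq W$ with $|B|=b$. We treat two cases together.

- **(G)** The noise is Gaussian with $\sigma=1$. Put $V=\sum_{i\in B}(N_i^2-1)$ and $\kappa=b$.
- **(O)** The noise has overlap $\varepsilon$, and $X_i\in[0,1]$. Take independent Bernoulli$(\varepsilon)$ variables $e_i$. Draw $Y_i$ from $\nu$ if $e_i=1$, and from $(\mu_{X_i}-\varepsilon\nu)/(1-\varepsilon)$ otherwise. Put $V=\sum_{i\in B}(e_i-\varepsilon)$ and $\kappa=b\varepsilon$.

In both cases $\mathbb EV=0$ and $\mathbb EV^2\le2\kappa$. The standard chi-square and Bernoulli bounds give
$$M(\theta):=\mathbb Ee^{\theta V}\le e^{2\kappa\theta^2}\qquad(|\theta|\le1/4).\tag{4}$$

**Lemma 4.** *In case (G), $\sum_{i\in B}\Delta_i=\mathbb E[LV]$. In case (O),*
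$$\Delta_i^{\rm bs}\le8I(Z;Y_i\mid Y_{-i}),\qquad\sum_{i\in B}\Delta^{\rm bs}_i\le\frac8\varepsilon\,\mathbb E[LV].$$

*Proof.* (G) Tweedie's formula gives
$$\mathbb E[X_i\mid Y,Z=z]-\mathbb E[X_i\mid Y]=\partial_i\log w_z.$$
The first two derivatives of $\log w_z$ are bounded because $X$ is bounded. Two Gaussian integrations by parts give
$$\mathbb E[L(N_i^2-1)]=\mathbb E[(\partial_i\log w_Z)^2]-\mathbb E[\partial_i^2w_Z/w_Z].$$
The first term is $\Delta_i$. The second equals $\mathbb E\sum_z\partial_i^2w_z=0$.

(O) For densities $p,p'$ with respect to a common measure on $\mathbb R$, with second moments at most $2$,
$$\Big(\int y(p-p')\Big)^2\le\int y^2(\sqrt p+\sqrt{p'})^2\int(\sqrt p-\sqrt{p'})^2\le8\,{\rm KL}(p\|p').$$
Apply this to the laws of $Y_i$ given $(Y_{-i},Z)$ and given $Y_{-i}$. Their means are the corresponding conditional means of $X_i$. This proves the first inequality.

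Now condition on $e_i=1$. The law of $(Z,Y_{-i})$ is unchanged, and $Y_i$ becomes independent of it. Thus $w$ is a randomized prediction of $Z$ from $Y_{-i}$, and $\mathbb E[L\mid e_i=1]\ge H(Z\mid Y_{-i})$. Since $\mathbb EL=H(Z\mid Y)$,
$$I(Z;Y_i\mid Y_{-i})\le\mathbb E[L\mid e_i=1]-\mathbb EL=\varepsilon^{-1}\mathbb E[L(e_i-\varepsilon)].$$
Sum over $i\in B$. ∎

**Lemma 5.** *In both cases $\mathbb E[LV]\le C\sqrt\kappa$. Suppose also that $U$ is a subvector of $Y_{W\setminus B}$ and that $I(Z;Y\mid U)\le\iota\le1/e$. Then, with $\lambda=\log(1/\iota)$,*
$$\mathbb E[LV]\le C\iota\big(\sqrt\kappa\,\lambda^{3/2}+\lambda^2\big).$$

*Proof.* The first bound is Cauchy–Schwarz. For the second, put
$$\pi_z=\mathbb P(Z=z\mid U),\quad t_z=w_z/\pi_z,\quad h=\log t_Z,\quad F(\theta)=\mathbb E[he^{\theta V}].$$
Labels with $\pi_z=0$ are omitted. We have $\mathbb Eh^2\le C$, since also $\mathbb E[1/\pi_Z]\le4$. As $V$ is independent of $(Z,U)$, we have $F'(0)=-\mathbb E[LV]$.

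*Step 1: a bound for $0\le\theta\le1/4$.* Let $\mathbb E_\theta$ denote expectation after tilting by $e^{\theta V}/M(\theta)$. On $B$, the tilt raises the noise variance in case (G) and the probability of $e_i=1$ in case (O). Either change amounts to passing $Y_B$ through a further channel. The law of $(Z,U)$ is unchanged. By data processing, the tilted posterior $w^\theta$ satisfies
$$\mathbb E_\theta{\rm KL}(w^\theta\|\pi)\le\iota.$$
Gibbs' inequality then gives $\mathbb E_\theta h\le\iota$.

For a lower bound, put $\mathcal H=\sum_z\pi_z(\sqrt{t_z}-1)^2$. Then $\mathcal H\le2$ and $\mathbb E\mathcal H\le\iota$. With $a_z=\min\{-\log t_z,1\}$, the variational formula for relative entropy gives
$$\sum_zw_z^\theta a_z-{\rm KL}(w^\theta\|\pi)\le\sum_z\pi_z(e^{a_z}-1)=\sum_z\pi_z\big(\min\{t_z^{-1},e\}+t_z-2\big)\le C\mathcal H.$$
Hence $-\mathbb E_\theta h\le\iota+\mathbb E_\theta\Psi$, where $\Psi=C\mathcal H+(-h-1)_+$. Therefore
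$$|F(\theta)|\le\iota M(\theta)+\mathbb E[\Psi e^{\theta V}].\tag{5}$$
For $j=1,2$ we have $t(-\log t-1)_+^j\le C(\sqrt t-1)^2$. It follows that $\mathbb E\Psi+\mathbb E\Psi^2\le C\iota$.

*Step 2: rescaling.* Put
$$\theta_0=\tfrac1{16}\min\{1,\sqrt{\lambda/\kappa}\},\qquad G(x)=e^{-\lambda x}F(\theta_0x).$$
For $0<x\le1$, apply Hölder's inequality with exponent $2/x$. Its conjugate lies in $(1,2]$, so (4) gives
$$\mathbb E[\Psi e^{\theta_0xV}]\le(C\iota)^{1-x/2}M(2\theta_0)^{x/2}\le C\iota e^{\lambda x}.$$
By (4) and (5), $|G|\le C\iota$ on $[0,1]$. On the complex disc $|x|<2$, the function $G$ is analytic, and Cauchy–Schwarz with (4) gives $|G|\le Ce^{3\lambda}$.

*Step 3: Markov's inequality.* By Cauchy's estimates, the Taylor polynomial of $G$ of degree $d=\lceil6\lambda\rceil$ is within $Ce^{3\lambda}2^{-d}\le C\iota$ of $G$ on $[0,1]$. Markov's inequality gives $|G'(0)|\le C\lambda^2\iota$. Finally, $G'(0)=\theta_0F'(0)-\lambda F(0)$ and $0\le F(0)\le\iota$. Hence $|F'(0)|\le C\lambda^2\iota/\theta_0$. ∎

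**Proof of Theorems 1(a) and 2(a).** For Theorem 2(a), rescale so that $\sigma=1$. Fix $P$ and a denoiser $f$ of radius $r$ and finite risk. Let $(Z,X,Y)$ be the randomly translated and rotated model of Section 3.2, and let $\bar P$ be the law of $X$. At every pixel, $\mathbb E(f_Z(Y)_i-X_i)^2=R(P,f)$.

Take $B,W$ satisfying (2), and let $i\in B$. Let $O$ be $Y_W$, or $Y_{W\setminus\{i\}}$ in the blind-spot case. Put
$$u_z=\mathbb P(Z=z\mid O),\qquad m_z=\mathbb E[X_i\mid O,Z=z],\qquad\phi_z=f_z(Y)_i.$$
All three are functions of $O$. By orthogonality and Jensen's inequality,
$$\begin{aligned}\mathbb E\Big(\sum_zu_z\phi_z-X_i\Big)^2&=\operatorname{mmse}(X_i\mid O)+\mathbb E\Big(\sum_zu_z(\phi_z-m_z)\Big)^2\\&\le\operatorname{mmse}(X_i\mid O)+\mathbb E(\phi_Z-m_Z)^2=R(P,f)+\Delta_i.\end{aligned}$$
Here $\Delta_i$ refers to the model restricted to $W$, and it is replaced by $\Delta_i^{\rm bs}$ in the blind-spot case.

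The law $\bar P$ is invariant under translations and under $\rho$, and the risk is convex in the denoiser. So the equivariant map (3) satisfies
$$R(P,g)=R(\bar P,g)\le R(\bar P,\tilde g)\le R(P,f)+\frac1b\sum_{i\in B}\Delta_i.\tag{6}$$

*Any margin.* Let $B$ be a square of side $s+1$, and let $W=B+[-r,r]^2$. Lemmas 4 and 5 give, for all $r$ and $s$,
$$\Pi(r,s)\le\frac{C\sigma^2}{s+1},\qquad\Pi^{\rm bs}(r,s)\le\min\Big\{\frac14,\frac C{(s+1)\sqrt\varepsilon}\Big\}.\tag{7}$$
The bound $1/4$ holds because $\Delta_i^{\rm bs}\le\operatorname{Var}X_i$. This proves both claims for $s<6r$.

*Margin $s\ge6r$.* Put $p=\lfloor s/(3r)\rfloor\ge2$. Divide a square of side $3rp$ into patches $W_1,\dots,W_{p^2}$ of side $3r$. By the chain rule, some $j$ satisfies
$$I(Z;Y_{W_j}\mid U)\le\iota:=\frac{\log4}{p^2}<\frac1e,\qquad U=Y_{W_1\cup\dots\cup W_{j-1}}.$$
Let $W=W_1\cup\dots\cup W_j$, and let $B$ be the central $r\times r$ block of $W_j$. Then (2) holds, $k=r$, $\iota\le C\beta$ and $\lambda\le2\ell$.

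In case (G), Lemmas 4 and 5 bound the last term of (6) by $C\iota(\lambda^{3/2}/r+\lambda^2/r^2)$, as required.

In case (O), they bound it by $C\iota(x+x^2)$, where $x=\lambda^{3/2}/(r\sqrt\varepsilon)$. It is also at most $8\iota$, because $I(Z;Y_i\mid Y_{W\setminus\{i\}})\le\iota$ for $i\in B$. Hence it is at most $C\iota\min\{1,x\}$. ∎

### B. Proof of Lemma 1

**The images.** Put $J=\lfloor r/(8a)\rfloor-1\ge1$, and let $n$ be a large multiple of $8a$. Rows and columns whose index is divisible by $8a$ have value $\Lambda$. We call them grid lines.

Tile $v$ is centered at the crossing $8av$. Relative to its center, quadrant $0$ contains three cells:

- a *payload cell* $[1,a]^2$;
- a *share cell* $[a+1,2a]^2$;
- a *flag cell* $[2a+1,3a]^2$.

Quadrant $j$ contains their images under $\rho^j$. All pixels outside the cells and grid lines are $0$.

Each share cell stores an independent uniform sign. Each flag cell stores an independent Bernoulli$(q)$ bit. Both are written as the constant value $0$ or $\Lambda$. The key $\chi_v$ of tile $v$ is the product, over $j\in\mathbb Z_4$, of the share in quadrant $j$ of tile $v+J\rho^j(1,0)$. Every share belongs to exactly one key.

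Fix a sign $z$. The payload in quadrant $j$ of tile $v$ is zero if its flag is $0$. Otherwise it is *active*, and it contains an independent sample from $Q_{(-1)^jz\chi_v}$, rotated by $\rho^j$. Call the resulting image law $P_z$.

A quarter turn sends quadrant $j$ of tile $v$ to quadrant $j+1$ of tile $\rho v$. It sends the four shares of $\chi_v$ to those of $\chi_{\rho v}$. Thus it maps $P_z$ to $P_{-z}$. We use the prior $P_+$.

Let $R_*$ be the risk of an ideal rule that knows the grid, the shares, the flags and $z$. It is exact outside active payloads. In an active payload it returns the posterior mean given the label and the noisy cell, omitting the target pixel in the blind-spot case. The value $R_*$ is the same for both signs $z$.

**A denoiser of radius $r$.** At pixel $i$, examine the square $i+[1,8a]^2$. Its one grid row has clean mean $\Lambda$. Every other row has at most $2a+1$ nonzero pixels, so its clean mean is at most $\Lambda/2$. The same holds for columns. Thresholding the noisy means at $3\Lambda/4$ locates the grid, except with probability at most $16ae^{-a\Lambda^2/(4\sigma^2)}$.

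The ideal rule at $i$ needs at most five stored bits. Read each one by thresholding the mean of its cell at $\Lambda/2$, omitting pixel $i$. Since $a^2-1\ge a$, each reading fails with probability at most $e^{-a\Lambda^2/(8\sigma^2)}$. Then apply the ideal rule with $z=+$. Output $0$ if the thresholding does not identify a unique grid.

All pixels used lie within distance $8a(J+1)\le r$ of $i$, and all outputs lie in $[0,\Lambda]$. This gives a denoiser $f$, blind-spot if required, with
$$R(P_+,f)\le R_*+20a\Lambda^2e^{-a\Lambda^2/(8\sigma^2)}.\tag{8}$$

**Equivariant denoisers.** An equivariant $g$ has equal risk under $P_+$ and $P_-$. We may therefore replace $z$ by a uniform sign $Z$.

Consider a payload pixel $i$ in tile $u$. Its window of radius $r+s$ meets cells only in tiles with $\|v-u\|_\infty\le J+D$. Reveal the grid, and the shares, flags and noisy payloads of all these tiles. In the blind-spot case, continue to withhold $Y_i$. This can only lower the optimal risk.

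If $\|v-u\|_\infty>D$, one share of $\chi_v$ remains hidden. The keys of these tiles are therefore independent and uniform, and their payloads carry no information about $Z$ or $X_i$. The remaining tiles have known keys and contain $m$ payload cells. Given the revealed bits and $Z$, these cells are independent.

Suppose the cell of $i$ is active, and that $t$ of the other $m-1$ cells are active. Let $p_\pm$ be the densities of the observed part of the cell of $i$, and let $m_\pm$ be the corresponding posterior means of $X_i$. Let $d_\pm$ be the joint densities of the other $t$ cells. Not knowing $Z$ increases the optimal risk at $i$ by
$$\frac12\iint\frac{p_+d_+\,p_-d_-}{p_+d_++p_-d_-}(m_+-m_-)^2\ \ge\ \Big(\int\min\{d_+,d_-\}\Big)\cdot\frac12\int\frac{p_+p_-}{p_++p_-}(m_+-m_-)^2.$$
The last factor is $\Delta_i$, or $\Delta_i^{\rm bs}$ in the blind-spot case. By Cauchy–Schwarz, $\int\min\{d_+,d_-\}\ge\alpha^{2t}/2$. Moreover,
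$$\mathbb E\alpha^{2t}=(1-q(1-\alpha^2))^{m-1}\ge\tfrac12.$$
Each payload cell thus contributes excess risk at least $q\Delta/4$. There are four such cells per $64a^2$ pixels, so $R(P_+,g)\ge R_*+q\Delta/(64a^2)$. The same argument applies to $\Delta^{\rm bs}$. Subtract (8). ∎

### C. Proof of Lemma 2

Let $X$ be uniform on $\{0,1\}^b=\mathbb F_2^b$. Let $\xi_1,\xi_2,\dots$ be independent uniform vectors in $\mathbb F_2^b$. Put
$$H_t=(\xi_j,\langle\xi_j,X\rangle)_{j\le t},\qquad E_t=\operatorname{mmse}(X_1\mid Y_{-1},H_t).$$
Then $E_0=1/4$. We show that $E_t$ falls from nearly $E_0$ to nearly zero within $O(1+\sqrt{b\varepsilon})$ steps.

Let $\Xi=-\sum_{i\ge2}\log_2\mathbb P(X_i\mid Y_i)$. Each summand equals $\log_2(1+e^{-x})$, where $x$ is the log-likelihood ratio of the true bit. The density of $x$ is
$$\frac\sigma{\sqrt{2\pi}}\,e^{-1/(8\sigma^2)}\,e^{x/2-\sigma^2x^2/2}.$$
Since $\int e^{x/2}\log^2(1+e^{-x})\,dx<\infty$, (1) gives $\operatorname{Var}\Xi\le Cb\varepsilon$. Put
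$$\delta=E_0/8,\qquad v=\sqrt{\operatorname{Var}\Xi/\delta},\qquad\tau=v+2\log_2(1/\delta)+1.$$
By Chebyshev's inequality, $|\Xi-\mathbb E\Xi|\le v$ with probability at least $1-\delta$.

*Many parities.* Suppose $t\ge\mathbb E\Xi+\tau$. List all $x\in\mathbb F_2^b$ with $\mathbb P(x_{-1}\mid Y_{-1})\ge2^{-\mathbb E\Xi-v}$. The list has at most $2^{1+\mathbb E\Xi+v}$ members, and it contains $X$ with probability at least $1-\delta$. Each other member matches all $t$ parities with probability $2^{-t}$. So $X$ can be recovered with probability at least $1-2\delta$, and $E_t\le2\delta$.

*Few parities.* Suppose $0\le t\le\mathbb E\Xi-\tau$. Given $Y_{-1}$, restrict the posterior of $X_{-1}$ to points of mass at most $2^{-\mathbb E\Xi+v}$. Call the restricted measure $P'$. The expected mass removed is at most $\delta$.

Let $P''$ be the image of $P'$ under the $t$ parities restricted to coordinates $2,\dots,b$. Distinct points collide with probability $2^{-t}$. By Cauchy–Schwarz,
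$$\mathbb E_\xi\sum_{y\in\mathbb F_2^t}\big|P''(y)-2^{-t}|P'|\big|\le\Big(2^t\sum_xP'(x)^2\Big)^{1/2}\le\delta,$$
where $|P'|$ is the total mass. The pair $(X_1,Y_1)$ is independent of the other pixels, and its contribution only translates the parity vector. So the joint law of $(X_1,Y,H_t)$ is within $2\delta$ in total variation of a law in which the parities are independent uniform bits. Hence $E_t\ge E_0-2\delta$.

*One useful parity.* Between $\max\{0,\lfloor\mathbb E\Xi-\tau\rfloor\}$ and $\lceil\mathbb E\Xi+\tau\rceil$ there is therefore a step with
$$E_t-E_{t+1}\ge\frac{E_0}{4\tau+4}\ge\frac c{1+\sqrt{b\varepsilon}}.$$
By symmetry, the same drop occurs at every pixel. Fix values of $H_t$ and $\xi_{t+1}$ for which the drop, summed over pixels, is at least its mean. This drop is positive, so $\xi_{t+1}$ lies outside the span of $\xi_1,\dots,\xi_t$. The next parity is then uniform. Take $Q_\pm$ to be the conditional laws of $X$ given its two values.

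For the second claim, replace $Y_{-1}$ by $Y$ in the definition of $E_t$. Both estimates remain valid, and $E_0=\operatorname{mmse}(X_1\mid Y_1)>0$ now depends only on $\sigma$. The drop per pixel is at least $c_\sigma/\sqrt b$. ∎

### D. Proof of Lemma 3

**Step 1: a censored scalar model.** Let $Z$ be a uniform sign, $A$ a real random variable, and $S$ a standard normal variable independent of $(Z,A)$. Put $T=A+S$. The observer sees $T$ if $T<0$, and otherwise sees only a symbol $*$. Write $w^*$ for the posterior of $Z$, and put
$$L^*=-\log w_Z^*,\qquad\alpha^*=2\,\mathbb E\sqrt{w_+^*w_-^*}.$$
Below, $\mathbb P(Z=\pm\mid A)$ always lies in $[1/4,3/4]$, so all posteriors of $Z$ do too.

Let $p_z$ be the joint density of $(Z,T)$, and let $p=p_++p_-$. For bounded $G$ we have $\mathbb E[SG(T);Z=z]=-\int Gp_z'$. Take $G=-\log w_z^*$, integrate by parts on each half-line, and sum over $z$. The interior terms cancel because $\sum_z(w_z^*)'=0$. What remains is
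$$\mathbb E[SL^*]=p(0)\,{\rm KL}\big(w^*(0^-)\,\|\,w^*(*)\big).\tag{9}$$

**Step 2: concentrating the information.** Take $A$ standard normal, so that $T\sim N(0,2)$. For large $u$ define
$$g_0(t)=\left(\frac{\sin\big(u\sqrt{t^2-ut}\big)}{u\sqrt{t^2-ut}}\right)^2.$$
This is an entire function of exponential type $2u$, nonnegative on $\mathbb R$, with $g_0(0)=1$. On $[0,u]$ it is at most $e^{u^2}$. Elsewhere on $\mathbb R$ it is at most $\min\{1,(u^2|t||t-u|)^{-1}\}$.

We have $g_0\le e^{2u^{3/2}}$ on $(-\infty,1]$, and $g_0\ge e^{2.5u^{3/2}}$ on $[2,3]$ for large $u$. Hence $t_0:=\mathbb E[Tg_0(T)]/\mathbb Eg_0(T)\ge1$. Put $g(t)=(1-t/t_0)g_0(t)$. For $t<0$ we have $g_0(t)\le\min\{1,(u^3|t|)^{-1}\}$. Thus, for large $u$,
$$g(0)=1,\qquad\mathbb Eg(T)=0,\qquad\mathbb E[g(T)^2;T<0]\le Cu^{-3},\qquad\|g\|_{L^2(\mathbb R)}\le e^{2u^2}.\tag{10}$$

By Paley–Wiener, $g(t)=\int_{-2u}^{2u}\hat g(\omega)e^{i\omega t}\,d\omega$, with $\|\hat g\|_1\le e^{3u^2}$. Define the real function
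$$\psi(a)=\int_{-2u}^{2u}\hat g(\omega)e^{\omega^2+2i\omega a}\,d\omega.$$
Then $|\psi|\le e^{7u^2}$. Since $A$ given $T$ has law $N(T/2,1/2)$, we have $\mathbb E[\psi(A)\mid T]=g(T)$.

For $0<\eta\le e^{-7u^2}/2$, set $\mathbb P(Z=\pm\mid A)=(1\pm\eta\psi(A))/2$. By (10), $Z$ is uniform. The posterior is $(1\pm\eta g(T))/2$ when $T<0$. At $*$ it is $(1\pm\eta g_*)/2$, where
$$g_*=-2\,\mathbb E[g(T);T<0]=O(u^{-3/2}).$$
Now use (9), Pinsker's inequality, and $\sqrt{1-x}\ge1-x$ on $[0,1]$. They give
$$\mathbb E[SL^*]\ge c\eta^2,\qquad1-(\alpha^*)^2\le C_1\eta^2u^{-3}.$$
Choose $u^2=(\log m)/28$ and $\eta^2=u^3/(4C_1m)$. For large $m$ the condition $\eta\le m^{-1/4}/2$ holds, and
$$\mathbb E[SL^*]\ge\frac{c\log^{3/2}m}m,\qquad1-(\alpha^*)^2\le\frac1{4m}.\tag{11}$$

Finally, round $A$ to a finite grid, keeping $Z$. As the grid becomes finer and wider, the densities $p_z$ converge uniformly and in $L^1$. So $\alpha^*$ and the right side of (9) converge. We may therefore assume that $A$ takes finitely many values, and that (11) holds with a smaller $c$ and with $1/(3m)$ in place of $1/(4m)$.

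**Step 3: realizing the model by a cell.** Fix $m$ and let $b\to\infty$. Put
$$v_0=1+b^{-1/4},\qquad v_a=v_0\big(1+a\sqrt{2/b}\big).$$
For large $b$, we have $v_a\ge1$ on the support of $A$. Let $k_a$ be the density of $N(0,v_aI_b)$.

Let $\mathcal B_0$ and $\mathcal B_\pm$ be the centered balls of squared radii $v_0b$ and $v_0(b\pm b^{1/4})$. Draw $M=\lceil b^{2b}/|\mathcal B_0|\rceil$ independent uniform codewords $C_j$ in $[0,b^2]^b$. Put $\Omega=b^{2b}/M$. Then
$$\Omega\sim|\mathcal B_0|,\qquad|\mathcal B_-|/\Omega\to0,\qquad|\mathcal B_+|/\Omega\to\infty.$$

With a uniform index $j_*$ and an independent standard normal vector $N'$, set
$$X=C_{j_*}+\sqrt{v_A-1}\,N',\qquad Y=X+N,\qquad E=Y-C_{j_*}.$$
Put $S_b=(\|N\|^2-b)/\sqrt{2b}$ and $T_b=(\|E\|^2/v_0-b)/\sqrt{2b}$. Given $A$, the vector $E/\sqrt{v_A}$ is standard normal, and its coordinatewise correlation with $N$ tends to $1$. Hence $T_b-A-S_b\to0$ in probability, and $(Z,T_b,S_b)$ converges in law to $(Z,T,S)$.

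Given $Y$ and the codebook, the posterior of $A$ is proportional to $\mathbb P(A=a)D_a$, where
$$D_a=\Omega\sum_jk_a(Y-C_j).$$

*The other codewords contribute $\Phi(a)+o_{\mathbb P}(1)$ to $D_a$.* They are independent of $Y$. With probability tending to $1$, the ball of radius $2\sqrt b$ about $Y$ lies in the cube. Condition on such a $Y$, and split the sum according to the position of $Y-C_j$.

- In $\mathcal B_-$, the expected number of terms is at most $|\mathcal B_-|/\Omega\to0$.
- In $\mathcal B_+\setminus\mathcal B_-$, the expected contribution is at most the $k_a$-mass of this shell. It tends to $0$ by the central limit theorem.
- Outside $\mathcal B_+$, the expected contribution tends to $\mathbb P(a+S>0)=\Phi(a)$. Each term is at most $\Omega/|\mathcal B_+|\to0$, because $k_a$ is a radially decreasing density. So the variance tends to $0$.

*The true codeword contributes $\Omega k_a(E)$.* Stirling's formula and a Taylor expansion give, uniformly for bounded $T_b$,
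$$\Omega k_a(E)=(1+o(1))\,(\pi b)^{-1/2}\,e^{-T_b\sqrt{b/2}}\,e^{aT_b-a^2/2}.$$
When $T_b$ is positive and bounded away from $0$, this term vanishes. The posterior of $A$ is then asymptotically proportional to $\mathbb P(A=a)\Phi(a)$. When $T_b$ is negative and bounded away from $0$, this term dominates. The posterior is then asymptotically proportional to $\mathbb P(A=a)e^{aT_b-a^2/2}$.

These are the posteriors of the censored model. Since $T$ has no atom at $0$, and $Z$ affects $Y$ only through $A$, the posterior $w$ of $Z$ satisfies
$$\mathbb E\|w(Y)-w^*(T_b)\|_1\to0.\tag{12}$$
For each $b$, fix a codebook for which this expectation is at most its average.

To obtain bounded support, replace $N'$ by $0$ when $\|N'\|>b$. This changes the joint law by $o(1)$ in total variation. It therefore changes the posterior by $o(1)$ in mean, and (12) remains true.

Let $Q_\pm$ be the resulting laws of $X$ given $Z$. The loss $L$ is bounded and $\mathbb ES_b^2=1$. So Lemma 4 and (12) give
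$$\frac\Delta{\sqrt{2b}}=\mathbb E[LS_b]\to\mathbb E[SL^*],\qquad\alpha=2\,\mathbb E\sqrt{w_+w_-}\to\alpha^*.$$
The lemma follows from (11). ∎

### E. Proof of the Lower Bounds and Corollary 1

**Theorems 1(b) and 2(c).** Let $a_0$ be a large integer, and assume $r\ge16a_0$. Apply Lemma 1 with
$$a=\min\{s+a_0,\lfloor r/16\rfloor\},\qquad\Lambda=1,\qquad q=\frac1{2m}.$$
Then $a_0\le a\le a_0k$ and $m\le C/\beta$.

We also have $m\le Ce^{a/15}$. If $a=s+a_0$, then $m$ is bounded. Otherwise $r\le32a$, and $s^2\le e^{r/500}\le e^{a/15}$.

The first cell model of Lemma 2, with $b=a^2$, gives
$$\Pi^{\rm bs}(r,s)\ge\frac c{m(1+a\sqrt\varepsilon)}-20ae^{-a/8}.$$
For a large absolute constant $a_0$, the second term is at most half the first. This proves Theorem 1(b).

The second cell model gives $\Pi(r,s)\ge c_\sigma/(ma)-20ae^{-a/8}$, using binary images. Choosing $a_0$ large in terms of $\sigma$ proves Theorem 2(c).

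**Theorem 2(b).** By scaling, take $\sigma=1$. Note that $\beta/k\asymp r/((s+1)(s+r))$. For $r\ge r_0(K)$ we have $\sqrt\ell\le Ck$, so the upper bound follows from part (a).

Let $K_0$ be a large absolute constant. If $s\le K_0r$, the lower bound follows from part (c).

Suppose $K_0r<s\le Kr$, and take $a=\lfloor r/16\rfloor$. Then $m\asymp(s/r)^2$ is large and ranges over a finite set depending only on $K$. So $a^2\ge b_0(m)$ once $r\ge r_0(K)$. Take the cell model of Lemma 3 with $b=a^2$, and translate it into the positive orthant. Apply Lemma 1 with $q=1$, and let $\Lambda\to\infty$. This gives
$$\Pi(r,s)\ge\frac{c\log^{3/2}m}{am}\asymp\frac{\beta\ell^{3/2}}k.$$

**Corollary 1.** Both sufficiency statements follow from (7) and (1). For necessity, fix $s$ and take $r$ large in Theorem 1(b). This gives
$$\delta\ge c\min\Big\{1,\frac1{(s+1)\sqrt\varepsilon}\Big\}.$$
If $\delta<c$, then $s+1\ge c/(\delta\sqrt\varepsilon)$, and (1) completes the proof. ∎
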